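\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[centering,textwidth=15cm,textheight=22cm]{geometry}
\usepackage{xspace}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CutP}{\textup{\textsc{Cut}}^\square}
\newcommand{\MC}{\textsc{MaxCut}\xspace}
\newcommand{\mypar}{\subsection*}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step #1.} \emph{#2}}

\title[Cut Polytopes of $K_{3,3}$-minor-free Graphs]{Cut Polytopes of $K_{3,3}$-minor-free Graphs:\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

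\begin{document}

\begin{abstract}
The facets of the cut polytope of a maximal $K_{3,3}$-minor-free graph with at least three nodes are given by the cycle inequalities of its induced cycles and the pentagonal inequalities of its $K_5$-subgraphs. We give a direct proof of this theorem of Chimani, Juhnke-Kubitzke, Nover, and R\"omer, whose original statement lists only triangles among the cycles and has to be corrected. The proof counts the tight cycles at a fractional vertex, and it assumes neither the planar case nor the facets of the cut polytope of $K_5$. Planarity enters only to discard the bounds $0\le x_e\le 1$. A linear description for all $K_{3,3}$-minor-free graphs follows.
\end{abstract}

\maketitle

\section{Introduction}
Given a graph with weights on its edges, \MC asks for a bipartition of the nodes such that the edges between the two parts have maximum total weight. The problem is NP-hard \cite{Kar72}. It arises in statistical physics and in the theory of $\ell^1$-metrics, among other places; see \cite{DL10}.

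For a graph $G=(V,E)$ and $S\subseteq V$, the \emph{cut} $\delta(S)$ consists of the edges with exactly one end in $S$. Writing $x^{\delta(S)}\in\{0,1\}^E$ for its indicator vector, \MC becomes a linear program over the \emph{cut polytope}
\[
\CutP(G)=\operatorname{conv}\{x^{\delta(S)} : S\subseteq V\}.
\]

Linear descriptions of this polytope are known only for special graphs. Barahona and Mahjoub \cite{BM86} showed that edge and cycle inequalities suffice exactly when $G$ has no $K_5$-minor; the corresponding result for the cut cone is due to Seymour \cite{Sey81}. The central case is that of planar graphs. It is usually derived, by passing to the dual graph, from matching theory \cite{EJ73} or from Seymour's theorem on sums of circuits; see also \cite{Bar83,DL10}.

Chimani, Juhnke-Kubitzke, Nover, and R\"omer \cite[Theorem~3.3]{CJNR19} described the facets for maximal $K_{3,3}$-minor-free graphs, and treated the non-maximal ones by projection. Their proof combines four results:
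\begin{itemize}
\item the decomposition of these graphs into planar triangulations and copies of $K_5$, obtained from $3$-connectivity components and Kuratowski's Theorem;
\item Barahona's theorem on cut polytopes of clique-sums \cite{Bar83};
\item the theorem of Barahona and Mahjoub, applied to the planar pieces;
\item the list of facets of $\CutP(K_5)$ \cite[Section~30.6]{DL10}.
\end{itemize}
The polyhedral work lies in the last two. We know of no other proof.

\mypar{Contribution and organization}
We prove the theorem by a single minimal counterexample argument, with none of these four results as input. The idea is the following. At a vertex of the relaxation that lies outside the cut polytope, every tight cycle must be induced and non-separating, since otherwise two smaller solutions can be glued along it. There are at least as many tight cycles as edges, so some edge lies in three of them. In the absence of a $K_{3,3}$-minor this leads to $K_5$, where the sum of the tight constraints contradicts a pentagonal inequality. The planar case and the case of $K_5$ are thus settled together, with no embedding, dual graph, or matching theory.

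The statement in \cite{CJNR19} needs one correction. It lists the cycle inequalities of triangles only, but a planar triangulation may have longer induced cycles, and these give facets too (Example~\ref{ex:octahedron}). Theorem~\ref{thm:main} is the corrected statement. For chordal graphs the two coincide.

Several of our tools have earlier sources. Gluing along a tight constraint and then counting is the pattern of Schrijver's short proof of the perfect matching polytope theorem \cite{Sch83}, which is the closest argument we know. Gluing along an edge is due to Barahona \cite{Bar83}. The closed walks in Step~5 below are those of the separation algorithm in \cite{BM86}. Lemma~\ref{lem:split} goes back to Wagner \cite{Wag37} and Hall \cite{Hal43}, and similar arguments appear in \cite[Proposition~3.2]{CJNR19}. Lemma~\ref{lem:three} is a minor version of the easy half of the planarity criterion of Tutte \cite{Tut63} and Kelmans \cite{Kel81}. We prove everything we need from these sources.

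Section~\ref{sec:prelim} fixes notation and proves two gluing lemmas. Section~\ref{sec:main} contains the proof of the theorem, followed by a description for all $K_{3,3}$-minor-free graphs. The \MC algorithm of \cite{CJNR19} and the classification of simple and simplicial cut polytopes given there are separate results, which we do not revisit.

\section{Preliminaries}\label{sec:prelim}
We use standard terminology for graphs \cite{Die18} and polytopes \cite{Zie12}.

\mypar{Graphs}
Graphs are finite and simple; parallel edges created by a contraction are merged. Two disjoint node sets are \emph{adjacent} if an edge joins them. An $H$-\emph{minor} is given by disjoint connected \emph{branch sets}, one for each node of $H$, which are adjacent whenever the corresponding nodes are. We write $(A_1,A_2,A_3\mid B_1,B_2,B_3)$ for a $K_{3,3}$-minor in which every $A_i$ is adjacent to every $B_j$. A $K_{3,3}$-minor-free graph is \emph{maximal} if adding any edge creates a $K_{3,3}$-minor. In a subdivision of $K_5$, the five nodes of degree $4$ are the \emph{Kuratowski nodes}, and the ten paths joining them are the \emph{Kuratowski paths}.

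A cycle $C$ of $G$ is \emph{peripheral} if it is induced and $G-V(C)$ has at most one component. We write $G=G_1\oplus_2G_2$ if $G=G_1\cup G_2$, the intersection $G_1\cap G_2$ is a copy of $K_2$, and each $G_i$ has at least three nodes. Each $G_i$ is then a proper induced subgraph of $G$.

\begin{lem}\label{lem:sum}
If $G_1$ and $G_2$ are $K_{3,3}$-minor-free, then so is $G_1\oplus_2G_2$.
\end{lem}

\begin{proof}
At most two branch sets of a $K_{3,3}$-minor contain an end of the common edge. Since $K_{3,3}$ is $3$-connected, all the others lie in the same $G_i$. Intersecting the six branch sets with $V(G_i)$ would give a $K_{3,3}$-minor of $G_i$.
\end{proof}

\mypar{Cut Polytopes}
The polytope $\CutP(G)$ is full-dimensional, because it contains $0$ and $x^{\delta(\{u\})}+x^{\delta(\{v\})}-x^{\delta(\{u,v\})}$ is twice the unit vector of the edge $uv$. For $x\in\R^E$, a subgraph $H$, and $F\subseteq E(H)$, we denote the restriction of $x$ to $E(H)$ by $x|_H$ and put
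\[
x(H)=\sum_{e\in E(H)}x_e,\qquad
w_{H,F}(x)=\sum_{e\in F}(1-x_e)+\sum_{e\in E(H)\setminus F}x_e .
\]
The \emph{edge}, \emph{cycle}, and \emph{pentagonal inequalities} of $G$ are, in this order,
\begin{align}
0\le x_e&\le1 &&\text{for } e\in E,\label{eq:edge}\\
w_{C,F}(x)&\ge1 &&\text{for cycles $C$ and $F\subseteq E(C)$ with $|F|$ odd},\label{eq:cycle}\\
w_{K,F}(x)&\ge4 &&\text{for $K_5$-subgraphs $K$ and complements $F$ of cuts of $K$}.\label{eq:pent}
\end{align}
Let $M(G)$ be the polytope defined by \eqref{eq:edge} and \eqref{eq:cycle}, and let $Q(G)$ be the polytope defined by all three families. We call $(C,F)$, and also the cycle $C$, \emph{tight} at $x$ if \eqref{eq:cycle} holds with equality.

\emph{Switching} at a cut $\delta(W)$ replaces $x_e$ by $1-x_e$ for all $e\in\delta(W)$. It sends $x^{\delta(S)}$ to $x^{\delta(S\triangle W)}$. As cuts meet cycles in an even number of edges, it also permutes each of the three families. It is therefore an affine symmetry of $\CutP(G)$, $Q(G)$, and $M(G)$. The origin satisfies all the inequalities, and so
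\[
\CutP(G)\subseteq Q(G)\subseteq M(G).
\]
The inequalities \eqref{eq:pent} are precisely the switchings of $x(K)\le6$.

Some inequalities are redundant. If $C$ has a chord $e$, then \eqref{eq:cycle} is the sum of inequalities for the two shorter cycles in $C+e$. If $e$ lies in a triangle, then each edge inequality for $e$ is half the sum of two cycle inequalities of that triangle.

\begin{lem}[Gluing Lemma]\label{lem:glue}
Let $G=G_1\cup G_2$ and $x\in\R^{E(G)}$, with $x|_{G_i}\in\CutP(G_i)$ for $i=1,2$. If $G_0=G_1\cap G_2$ is a copy of $K_2$ or a cycle that is tight at $x$, then $x\in\CutP(G)$.
\end{lem}

\begin{proof}
Write $x|_{G_i}$ as the expectation of $x^{\delta(S_i)}$ for a random set $S_i\subseteq V(G_i)$. We may assume that $S_i$ and its complement have the same distribution.

The distribution of the cut $D_i=\delta(S_i)\cap E(G_0)$ is determined by $x$. This is clear for $K_2$. If $(G_0,F)$ is tight, then $|D_i\triangle F|$ is odd and has expectation $1$. So $D_i\triangle F$ is always a single edge, and it is the edge $e$ with probability $1-x_e$ if $e\in F$ and $x_e$ otherwise.

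Since $G_0$ is connected, $D_i$ determines $S_i\cap V(G_0)$ up to complementation. Hence $S_1\cap V(G_0)$ and $S_2\cap V(G_0)$ have the same distribution, and we can couple $S_1$ and $S_2$ so that they agree on $V(G_0)$. Then $x$ is the expectation of $x^{\delta(S_1\cup S_2)}$.
\end{proof}

\section{$K_{3,3}$-minor-free Graphs}\label{sec:main}
For the induction we need a class somewhat larger than that of the maximal graphs. Call a graph \emph{tame} if it is $K_{3,3}$-minor-free and each of its induced subgraphs with a $K_5$-minor has a $K_5$-subgraph. Induced subgraphs of tame graphs are tame, and so is every graph with neither a $K_5$- nor a $K_{3,3}$-minor. We begin with two lemmas on graphs.

\begin{lem}\label{lem:split}
Let $G$ be $K_{3,3}$-minor-free.
\begin{enumerate}[(a)]
\item If $G\ne K_5$ has a $K_5$-subgraph, then $G$ is of the form $G_1\oplus_2G_2$.
\item If $G$ is not tame, then there is a non-edge $e$ such that $G+e$ is $K_{3,3}$-minor-free and of the form $G_1\oplus_2G_2$ with common edge $e$.
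\end{enumerate}
In particular, maximal $K_{3,3}$-minor-free graphs are tame.
\end{lem}

\begin{proof}
(a) Let $K$ be a $K_5$-subgraph and $Z$ the node set of a component of $G-V(K)$. Three neighbors of $Z$ in $K$ would form a $K_{3,3}$-minor with $Z$ and the other two nodes of $K$. So some edge $uv$ of $K$ contains all neighbors of $Z$ in $K$, and we take $G_1=G[Z\cup\{u,v\}]$ and $G_2=G-Z$.

(b) Some induced subgraph has a $K_5$-minor but no $K_5$-subgraph. In it, fix branch sets $B_1,\dots,B_5$ and one edge between any two of them. In each $B_i$, connect the four chosen edges leaving $B_i$ by a minimal tree. Together with these edges it is a tree with four leaves. Suppose that this tree has two nodes of degree $3$, say for $i=1$. Then $B_1$ contains adjacent connected sets $X$ and $Y$ such that, after renumbering, $(X,B_4,B_5\mid Y,B_2,B_3)$ is a $K_{3,3}$-minor. So each of the five trees has a node of degree $4$, and their union is a $K_5$-subdivision $K$.

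The Kuratowski nodes $u,v,z_1,z_2,z_3$ of $K$ are not pairwise adjacent; say $e=uv$ is a non-edge. Let $P\neq\emptyset$ be the set of inner nodes of the Kuratowski path from $u$ to $v$, and let $Z\supseteq P$ be the node set of a component of $G-\{u,v\}$. Suppose that $Z$ meets $V(K)\setminus P$, and take a shortest path in $G[Z]$ from $P$ to this set. By symmetry, it ends at $z_1$ or inside a Kuratowski path incident with $z_1$. Contracting part of that Kuratowski path, we may assume that it ends at $z_1$. This gives a $K_{3,3}$-minor with $u,v,z_1$ on one side and $P,z_2,z_3$ on the other, a contradiction.

Thus both $G[Z\cup\{u,v\}]$ and $G-Z$ contain a path from $u$ to $v$. Therefore $G_1=G[Z\cup\{u,v\}]+e$ and $G_2=(G-Z)+e$ are minors of $G$, and Lemma~\ref{lem:sum} applies.
\end{proof}

\begin{lem}\label{lem:three}
Let $G$ be a $K_{3,3}$-minor-free graph of minimum degree at least $3$. If an edge $uv$ lies in three peripheral cycles, then $G$ has a $K_5$-minor.
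\end{lem}

\begin{proof}
We first show that distinct peripheral cycles $C$ and $D$ through $uv$ share no third node. Suppose they do. As $C$ is induced, $D$ has a node outside $C$. So $D$ contains a path $P$ with ends $a\ne b$ on $C$ whose set $P^\circ$ of inner nodes is non-empty and disjoint from $C$. The nodes $a$ and $b$ are non-adjacent, for otherwise the induced cycle $D$ would be $P+ab$, which shares only two nodes with $C$. Hence $C-\{a,b\}$ consists of two paths $R$ and $R'$.

The graph $G-V(D)$ is connected, and by the degree assumption it contains a neighbor of every node of $D$. So $G-V(P)$ is connected. A shortest path from $R$ to $R'$ in this graph has inner nodes, since $C$ is induced, and they lie in one component $Z$ of $G-V(C\cup P)$. As $G-V(C)$ is connected, $Z$ is adjacent to $P^\circ$. Now $(a,b,Z\mid R,R',P^\circ)$ is a $K_{3,3}$-minor, a contradiction.

Let $C_1,C_2,C_3$ be the given cycles. We have shown that the paths $P_i=C_i-\{u,v\}$ are disjoint. For $\{i,j,k\}=\{1,2,3\}$, let $L_k$ be a shortest path from $P_i$ to $P_j$ in the connected graph $G-V(C_k)$. Its inner nodes avoid all three cycles. If two of the paths $L_k$ had a common inner node, their inner nodes would form a connected set $Z$, and $(u,v,Z\mid P_1,P_2,P_3)$ would be a $K_{3,3}$-minor. So $L_1,L_2,L_3$ are internally disjoint, and they complete $u,v,P_1,P_2,P_3$ to a $K_5$-minor.
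\end{proof}

We can now give the main argument.

\begin{prop}\label{prop:main}
If $G$ is tame, then $\CutP(G)=Q(G)$.
\end{prop}

\begin{proof}
Let $G=(V,E)$ be a counterexample with $|V|+|E|$ minimum. Then $E\ne\emptyset$, no node is isolated, and $Q(G)$ has a vertex $x\notin\CutP(G)$. Every switching of $x$ is again such a vertex.

\step{1}{Either $G=K_5$ or $G$ has no $K_5$-minor.}
Otherwise $G=G_1\oplus_2G_2$ by tameness and Lemma~\ref{lem:split}(a). Both parts are tame, so $x|_{G_i}\in\CutP(G_i)$ by minimality, and the Gluing Lemma gives $x\in\CutP(G)$.

Consequently, a proper minor $H$ of $G$ has no $K_5$-minor and is tame. By minimality,
\begin{equation}\label{eq:minors}
\CutP(H)=M(H)\qquad\text{for every proper minor $H$ of $G$.}
\end{equation}

\step{2}{The point $x$ is a vertex of $M(G)$.}
Otherwise a pentagonal inequality holds with equality at $x$. Then $G=K_5$, and after switching $x(G)=6$. For each edge $f$, let $T_f$ be the triangle on the three nodes outside $f$, and put $\lambda_f=1-x(T_f)/2$. By \eqref{eq:cycle} we have $\lambda_f\ge0$. Each edge lies in three triangles, so $\sum_f\lambda_f=10-\frac32\cdot 6=1$.

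Regard $f$ as a set of two nodes. A given edge $e$ lies in six of the cuts $\delta(f)$. The corresponding triangles $T_f$ are those containing exactly one end of $e$, and they cover every edge other than $e$ twice. Hence
\[
\sum_{f:\ e\in\delta(f)}\lambda_f=6-\bigl(x(G)-x_e\bigr)=x_e .
\]
Thus $x=\sum_f\lambda_fx^{\delta(f)}\in\CutP(G)$, a contradiction.

\step{3}{We have $0<x_e<1$ for all $e\in E$.}
Otherwise, after switching, $x_{uv}=0$ for some edge $uv$. By \eqref{eq:cycle}, $x_{uz}=x_{vz}$ for every common neighbor $z$ of $u$ and $v$. So $x$ defines a vector $x'$ on the edges of $G/uv$. Every cycle of $G/uv$ lifts to a cycle of $G$ with at most the one additional edge $uv$. Hence $x'\in M(G/uv)$, and by \eqref{eq:minors}, $x'$ is a convex combination of cuts of $G/uv$. The same combination of the corresponding cuts of $G$ equals $x$, a contradiction.

\step{4}{Every tight cycle $C$ is peripheral.}
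Suppose that $C$ has a chord $e$. Then $C+e$ is the union of two shorter cycles meeting in $e$, so $x|_{C+e}\in\CutP(C+e)$ by \eqref{eq:minors} and the Gluing Lemma. Put $G_1=C+e$ and $G_2=G-e$. Suppose instead that $C$ is induced and $Z$ is the node set of one of several components of $G-V(C)$. Put $G_1=G[V(C)\cup Z]$ and $G_2=G-Z$. In both cases $G_1\cap G_2=C$, so \eqref{eq:minors} and the Gluing Lemma give $x\in\CutP(G)$.

\step{5}{There is a set $F^*\subseteq E$ with $F=F^*\cap E(C)$ for all tight pairs $(C,F)$.}
Consider closed walks in which an odd number of steps are marked. A step along $e$ has weight $1-x_e$ if it is marked and $x_e$ otherwise. Such a walk has weight at least $1$, and more than $1$ if it repeats a node. Indeed, a walk without a repeated node is either a cycle, where \eqref{eq:cycle} applies, or a single edge traversed twice, with weight $1$. A walk with a repeated node splits into two shorter closed walks. One of them has an odd number of marks, so induction applies to it, and the other has positive weight by Step~3.

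If $F^*$ does not exist, there are tight pairs $(C,F)$ and $(C',F')$ and an edge $e=uv$ with $e\in F$ and $e\in E(C')\setminus F'$. Walk from $u$ to $v$ along $C-e$, marking the edges of $F$, and return along $C'-e$, marking those of $F'$. This walk has at least four steps, an odd number $|F|-1+|F'|$ of marks, and weight $2-(1-x_e)-x_e=1$. It therefore repeats no node. So it is a tight cycle with chord $e$, contrary to Step~4.

\step{6}{The count.}
Let $A$ be the $0/1$-matrix whose rows are the indicator vectors of the tight cycles. By Steps~2 and~3, the tight cycle inequalities have rank $|E|$. By Step~5, their coefficient matrix is $A$ with the columns in $F^*$ negated. So the columns of $A$ are linearly independent.

A node of degree $1$ would give a zero column, and a node of degree $2$ would give two equal columns. Hence $G$ has minimum degree at least $3$. Moreover, $A$ has at least $|E|$ rows, each with at least three ones, so some edge lies in three tight cycles. By Step~4 and Lemma~\ref{lem:three}, $G$ has a $K_5$-minor. By Step~1, $G=K_5$.

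The only peripheral cycles of $K_5$ are its ten triangles, and $|E|=10$. So all ten are tight, and adding their equations gives
\[
3\,w_{G,F^*}(x)=10 .
\]
Each triangle has an even number of edges in $E\setminus F^*$. Hence $E\setminus F^*=\delta(S)$, where $S$ consists of the nodes joined to one fixed node by an edge of $E\setminus F^*$. Now \eqref{eq:pent} demands $w_{G,F^*}(x)\ge4$, a contradiction.
\end{proof}

It remains to pick out the facets. Here, and only to discard the edge inequalities, we use two classical facts. A graph is planar if and only if it has neither a $K_5$- nor a $K_{3,3}$-minor \cite{Wag37}, and a maximal planar graph with at least three nodes is a triangulation \cite[Section~4.2]{Die18}.

\begin{thm}\label{thm:main}
Let $G$ be a maximal $K_{3,3}$-minor-free graph with at least three nodes. The facets of $\CutP(G)$ are given exactly by the cycle inequalities of the induced cycles of $G$ and by the switchings of
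\[
\sum_{e\in E(K)}x_e\le6\qquad\text{for the $K_5$-subgraphs $K$ of $G$.}
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:split} and Proposition~\ref{prop:main}, $\CutP(G)=Q(G)$. Every edge of $G$ lies in a triangle. This is clear if $G=K_5$, and also if $G$ has no $K_5$-minor, since $G$ is then maximal planar. Otherwise $G=G_1\oplus_2G_2$ by Lemma~\ref{lem:split}(a), both parts are maximal by Lemma~\ref{lem:sum}, and induction applies. After removing the redundant inequalities noted in Section~\ref{sec:prelim}, the listed ones therefore still describe $\CutP(G)$.

As $\CutP(G)$ is full-dimensional, it suffices to find for each listed inequality a point violating it and no other listed one. We put $x_e=\frac12$ outside its support.

For an induced cycle $C$ of length $m$, make every summand of $w_{C,F}(x)$ equal to $\frac1{m+1}$. Any other inequality of an induced cycle then has two summands that are at least $\frac12$. A $K_5$-subgraph shares with $C$ either a triangle or at most one edge, so the left side of \eqref{eq:pent} is at least $\frac72+\frac34$.

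For a pentagonal inequality, make every summand equal to $\frac13$. All coordinates lie in $[\frac13,\frac23]$, so the cycle inequalities hold. Any other pentagonal inequality has four summands that are at least $\frac12$, so its left side is at least $\frac42+\frac63=4$.
\end{proof}

\begin{ex}\label{ex:octahedron}
Triangles alone do not suffice in Theorem~\ref{thm:main}. The octahedron is planar, and adding an edge to it gives $K_6$ minus two disjoint edges, which contains $K_{3,3}$. So it is maximal $K_{3,3}$-minor-free, and it has no $K_5$-subgraph. Assign the values $1,0,0,0$ to the edges of an induced $4$-cycle and $\frac12$ to all other edges. Every triangle has two edges of value $\frac12$, so all its inequalities hold. An inequality of the $4$-cycle is violated. \hfill$\blacktriangleleft$
\end{ex}

An arbitrary $K_{3,3}$-minor-free graph is a spanning subgraph of a maximal one, and its cut polytope is obtained by forgetting the additional coordinates. Following \cite{CJNR19}, we carry out this projection by eliminating one variable at a time.

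Consider inequalities $w_{H_i,F_i}(x)\ge b_i$, valid for $\CutP(H_i)$ for $i=1,2$, such that $H_1\cap H_2$ is a copy of $K_2$ whose edge $e$ lies in exactly one of $F_1$ and $F_2$. Their sum is
\[
w_{H,F}(x)\ge b_1+b_2-1,\qquad\text{where } H=(H_1\cup H_2)-e,\quad F=(F_1\cup F_2)\setminus\{e\},
\]
and it is valid for $\CutP(H)$. Call an inequality \emph{composite} if it arises from cycle inequalities of triangles and pentagonal inequalities by zero or more such sums. All cycle inequalities are composite. A composite inequality has non-zero coefficients $\pm1$ and right side $3k+1$, where $k$ is the number of pentagonal summands. The summands are arranged in a tree. Adding them one by one along this tree shows that the support $H$ arises from a triangle or a $K_5$ by repeatedly subdividing an edge or replacing an edge $e$ by $K_5-e$. The next statement thus contains \cite[Corollary~3.6]{CJNR19}.

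\begin{cor}\label{cor:all}
Let $G$ be $K_{3,3}$-minor-free. Then $\CutP(G)$ is described by the edge inequalities of the edges in no triangle, together with the composite inequalities whose support is an induced subgraph of $G$. In particular, every facet is given by one of these inequalities.
\end{cor}

\begin{proof}
We use induction on the number of nodes. We may allow all edge inequalities, as the additional ones are redundant. If $G$ is tame, Proposition~\ref{prop:main} applies. Otherwise write $G+e=G_1\oplus_2G_2$ as in Lemma~\ref{lem:split}(b). For $x\in\R^{E(G)}$, let $I_i\subseteq[0,1]$ be the interval of those values $x_e$ that extend $x|_{G_i-e}$ to a point of $\CutP(G_i)$. By the Gluing Lemma, $x\in\CutP(G)$ if and only if $I_1\cap I_2\ne\emptyset$.

The condition $I_i\neq\emptyset$ means $x|_{G_i-e}\in\CutP(G_i-e)$, and by induction it is expressed by inequalities of the stated form. Now describe $\CutP(G_1)$ and $\CutP(G_2)$ by induction. Non-empty intervals $I_1$ and $I_2$ meet if and only if every lower bound on $x_e$ from either description is at most every upper bound from the other. If one of the two bounds is an edge inequality, this holds automatically. Otherwise the condition is a sum of two composite inequalities in which $x_e$ cancels. It is composite, and its support is induced in $G$ because the two supports are induced in $G_1$ and $G_2$.
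\end{proof}

\section{Conclusion}
The facets of the cut polytope of a maximal $K_{3,3}$-minor-free graph can be found by gluing along tight cycles and counting them. Proposition~\ref{prop:main} includes the planar case of the theorem of Barahona and Mahjoub and the description of $\CutP(K_5)$.

Steps~3 to~5 use the excluded minor only through \eqref{eq:minors}. Lemma~\ref{lem:three}, however, depends on it, since every edge of $K_{3,3}$ lies in four peripheral cycles.

\begin{question}
Can the count in Step~6 be refined to prove $\CutP(G)=M(G)$ for all $K_5$-minor-free graphs, without a structure theorem for them?
\end{question}

For non-maximal graphs, we have not shown that the system in Corollary~\ref{cor:all} is irredundant.

\begin{question}
Let $G$ be $K_{3,3}$-minor-free. Does every composite inequality whose support is an induced subgraph of $G$ define a facet of $\CutP(G)$?
\end{question}

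\end{document}
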